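# Kernel-based Learning of Generic Nonlinear Integrator Chains with a Stable Operating Point from Output Averages Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic guarantees for learning a system from a noisy output usually stop at a level set by the noise amplitude. We show that time averages of the output suffice to learn the entire nonlinearity of an integrator chain, although for a linear system they reveal only the static gain. The plant must have no process noise, have an exponentially stable operating point, and satisfy a generic nondegeneracy condition with known bounds. Its nonlinearity lies in a squared exponential or Matérn ($\nu>2$) space. One trajectory that respects an output constraint then gives a deterministic error bound. The bound tends to zero under any adversarial noise whose running means vanish at a known rate. For contractive plants with a position sensor and power-law running means, the rate is optimal up to a constant, even among deterministic algorithms that see every sample. For smooth plants with a position sensor and a stable, invertible linearization, we determine exactly when averages identify the plant locally: the only obstruction is a conservative output stage of order at least two. When the nonlinearity does not depend on position, the results cover arbitrary bounded noise.

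**Key Words:** Learning-based control, kernel regression, high-order systems, adversarial noise, identifiability

## 1 Introduction

A learned model can support a safety guarantee only if its error is known. Kernel methods are attractive for this purpose because they admit deterministic error bounds under bounded noise [1], and the tightest bounds for given data can be computed [2, 3]. These results require the arguments of the unknown function to be measured exactly, which in control means measuring the whole state.

Yang et al. [4] treat an order-$n$ integrator chain of which only the first state is measured. They reconstruct the other states by finite differences and apply kernel ridge regression. With sampling time $T$ and noise amplitude $\bar v$, their bound on the data error grows like $(2/T)^{n-1}\bar v$, and their guarantee does not vanish as data accumulate. Error floors of this kind are familiar from worst-case identification [5, 6]. The usual remedy is to assume that the noise is random or has small correlations [7]. This excludes errors that follow the signal, such as an unknown sensor lag.

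We ask whether it is enough that the sensor is right *on average*. For a linear system it is not, because the mean output depends only on the mean input. For a nonlinear system the mean output also depends on the shape of the input. This effect underlies periodic optimal control [8] and the gain of entrainment [9]. Shifts of the averages of all nodes have been used to infer the links of a network [10], and pump–probe experiments use a nonlinearity to observe fast transients with a slow detector [11].

In dynamical systems theory, sums along periodic orbits determine a function up to a coboundary [12]. Gogolev and Rodriguez Hertz [13] use such sums to show that a given conjugacy of expanding maps is smooth on a factor. We know of no earlier result that recovers a nonparametric plant from the averages of one output.

In this study, we prove three such results.

1. Given a stable operating point and a generic probe condition, averages suffice to learn the plant safely on any prescribed bounded output range (Theorem 1). The noise amplitude may be arbitrarily large. The sensor may even be an unknown smooth function of the state, in which case position is measured relative to the operating point.
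2. For contractive plants, a position sensor and power-law running means, the experiment length is optimal up to a constant among deterministic algorithms (Theorem 2).
3. A smooth plant with a position sensor and a stable, invertible linearization is locally determined by averages if and only if it has no conservative output stage of order at least two (Theorem 3).

For position-independent plants that meet our hypotheses, this removes the error floor under the noise model of [4] (Corollary 1). Theorem 4 gives the resulting tracking bounds for contractive plants. Our experiments borrow the pump–probe idea. The proof of Theorem 3 uses the common kernel of a family of observable functions, as in [13] and in nonlinear observability theory [14].

## 2 Preliminaries

### 2.1 System Description and Objective

Following [4], we consider

$$
\begin{aligned}
x_i(k+1)&=x_i(k)+Tx_{i+1}(k),\qquad i=1,\dots,n-1,\\
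x_n(k+1)&=f(\mathbf x(k))+u(k),\\
y(k)&=h(\mathbf x(k))+v(k).
\end{aligned}\tag{1}
$$

The input is unconstrained. We allow two kinds of sensor:

- **(P)** the position sensor $h(\mathbf x)=x_1$;
- **(U)** an unknown $h\in C^2$ with known bounds on its first and second derivatives.

**Assumption 1.** The kernel $\kappa$ on $\mathbb R^n$ is either $\exp(-\|\mathbf x-\mathbf x'\|^2/(2l^2))$ or a Matérn kernel of smoothness $\nu>2$. The function $f$ belongs to its reproducing kernel Hilbert space (RKHS), and $\|f\|_\kappa\le B$ with $B$ known.

The Matérn space is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$. For both kernels, the norm is translation invariant and bounds all derivatives up to order two.

**Assumption 2.** For a known nonincreasing sequence $\bar v_K$, with $K\bar v_K$ nondecreasing,

$$
\Big|\frac1K\sum_{k=a}^{a+K-1}v(k)\Big|\le\bar v_K\qquad\text{for all }a\ge0,\ K\ge1 .
$$

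The noise may otherwise depend on the plant, the algorithm and the entire trajectory. The model of [4] is $\bar v_K\equiv\bar v$. Along bounded trajectories, an unknown constant delay or stable first-order lag of bounded size gives $\bar v_K=O(1/K)$. We write

$$K(\eta)=\min\{K:\bar v_K\le\eta\},$$

with $K(\eta)=\infty$ if there is no such $K$.

Let $(\mathbf x^*,u^*)$ be an equilibrium, with $u^*$ known and $\mathbf x^*=(x_1^*,0,\dots,0)$ unknown. Put

$$p_k=x_1(k)-x_1^*,\qquad \mathbf z_k=(p_k,\dots,p_{k+n-1}),\qquad w_k=T^{n-1}(u(k)-u^*).$$

Taking finite differences gives $\mathbf x(k)=\mathbf x^*+\mathbf D\mathbf z_k$ for a known invertible matrix $\mathbf D$. System (1) becomes

$$
p_{k+n}=F(\mathbf z_k)+w_k,\qquad F(\mathbf z)=L(\mathbf z)+T^{n-1}\big(f(\mathbf x^*+\mathbf D\mathbf z)-f(\mathbf x^*)\big),\tag{2}
$$

where $L$ is a known linear form. Equivalently, $\mathbf z_{k+1}=\Phi(\mathbf z_k)+\mathbf bw_k$, with $\Phi(\mathbf z)=(z_2,\dots,z_n,F(\mathbf z))$ and $\mathbf b=\mathbf e_n$. We call $\mathbf z=0$ *rest* and write $\mathbf A=\Phi'(0)$.

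Let $|\cdot|$ be the maximum norm and $Q_r=[-r,r]^n$. Given $0<R<R_s$, the objective is to learn $F$ on $Q_R$ while keeping $|p_k|\le R_s$. In the original coordinates the learning domain is $\mathbb X=\mathbf x^*+\mathbf DQ_R$.

**Assumption 3.** There are a norm $|\cdot|_*$, a number $\rho\in(0,1)$ and a ball $\mathbb B=\{|\mathbf z|_*\le r_0\}\subset Q_R$ such that $\|\Phi'\|_*\le\rho$ on $\mathbb B$ and $\mathbf z_0\in\mathbb B$. The numbers $\rho$ and $r_0$, and constants comparing $|\cdot|_*$ with $|\cdot|$, are known.

Such a ball exists whenever $\mathbf A$ is a Schur matrix. Outside it the plant may be unstable.

A *word* is a finite input sequence, continued by zeros. A word $\omega$ is *small* if $|\omega_k|\,|\mathbf b|_*\le(1-\rho)r_0/2$ for all $k$. Inputs of this size leave both $\mathbb B$ and $\frac12\mathbb B$ invariant. With $H(\mathbf z)=h(\mathbf x^*+\mathbf D\mathbf z)-h(\mathbf x^*)$, define the *total*

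$$
V(\mathbf z,\omega)=\sum_{k\ge0}H(\mathbf z_k),\qquad \mathbf z_0=\mathbf z,\quad w=\omega .
$$

Gradients of $V$ are taken in $\mathbf z$. In case (P), $H(\mathbf z)=z_1$.

**Assumption 4.** Small words $\omega^1,\dots,\omega^J$, called *probes*, and a number $\bar\alpha$ are known such that

$$
\boldsymbol\Gamma(\alpha):=\sum_j\alpha_j\nabla V(0,\omega^j)=\mathbf e_1
$$

for some unknown admissible $\alpha\in\mathbb R^J$. Here *admissible* means $\sum_j|\alpha_j|\le\bar\alpha$ and, in case (U), also $\sum_j\alpha_j=0$.

Section 3.3 shows that the zero word and $n$ small impulses are generically suitable probes.

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on the known quantities above, and not on $(\bar v_K)$. Further dependence is shown by a subscript.

**Lemma 1.** For small words, $V(\cdot,\omega)$ is as smooth on $\mathbb B$ as $F$ and $H$. Its first and second derivatives are bounded by $C$, and

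$$|\nabla V(\mathbf z,\omega)-\nabla V(\mathbf z,\tilde\omega)|\le C\sup_k|\omega_k-\tilde\omega_k| .$$

*Proof.* The matrix $\partial\mathbf z_k/\partial\mathbf z$ is a product of $k$ matrices of norm at most $\rho$. By the product rule and induction, each further derivative is bounded by $\rho^k$ times a polynomial in $k$. The series for $V$ can therefore be differentiated termwise.

Changing every input by at most $\delta$ changes every state by at most $C\delta$. It thus changes that product by at most $Ck\rho^{k-1}\delta$, which is summable. ∎

### 2.2 Kernel Regression

By Assumption 1, $F$ belongs to the known class

$$
\mathcal G=\big\{L+T^{n-1}\big(g(\mathbf D\,\cdot)-g(0)\big):\|g\|_\kappa\le B\big\}.
$$

Its members vanish at $0$ and have uniformly bounded first and second derivatives. Suppose that values $\hat F(\boldsymbol\xi)$ within $\eta/2$ of $F(\boldsymbol\xi)$ are given on a finite set $X$. We fit the model $G=L+T^{n-1}(g(\mathbf D\,\cdot)-g(0))$ by solving

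$$
\min_g\|g\|_\kappa\quad\text{subject to}\quad|G(\boldsymbol\xi)-\hat F(\boldsymbol\xi)|\le\eta/2\quad\text{for all }\boldsymbol\xi\in X.\tag{3}
$$

By the representer theorem, this is a finite convex quadratic program. The true function is feasible, so $G\in\mathcal G$ and $|G-F|\le\eta$ on $X$.

The number of points needed is governed by

$$
M(\eta)=\eta^{-n/\nu}\ \ \text{(Matérn)},\qquad M(\eta)=\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^n\ \ \text{(squared exponential)}.
$$

**Lemma 2.** There is a constant $\Lambda\ge2$ with the following property. For $r\le R$ and small $\eta$, there is a set $X(r,\eta)\subset Q_r$ such that any two members of $\mathcal G$ within $\eta$ of each other on $X(r,\eta)$ are within $\Lambda\eta$ on $Q_r$. The set has at most $C\eta^{-n}$ points, and at most $CM(\eta)$ points if $r=R$.

*Proof.* Let $g$ be the difference of the two members. For $r<R$, use a grid of spacing $c\eta$ and the Lipschitz bound.

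Let $r=R$. For the Matérn kernel, the sampling inequality [15] states that

$$\sup_{Q_R}|g|\le C\big(\delta^\nu\|g\|_{H^{\nu+n/2}(Q_R)}+\max_X|g|\big)$$

whenever $X$ has sufficiently small fill distance $\delta$. Take a grid with $\delta$ of order $\eta^{1/\nu}$.

For the squared exponential kernel, the reproducing property bounds the $m$th directional derivatives of $g$ by $C^m\sqrt{(2m-1)!!}$. On any fixed cube, $g$ is therefore within $C^mm^{-m/2}$ of its Taylor polynomial $P$ of degree below $m$. For small $\eta$, this error is at most $\eta$ when $m=\lceil3M(\eta)^{1/n}\rceil$.

By Bernstein's inequality, the partial derivatives of $P(R\cos t_1,\dots,R\cos t_n)$ are bounded by $m\sup_{Q_R}|P|$. A grid of spacing at most $1/(nm)$ in $t$ thus gives $\sup_{Q_R}|P|\le2\max_X|P|$. Hence $\sup_{Q_R}|g|\le5\eta$. ∎

## 3 Learning-based Safe Control with Output Averages

### 3.1 Data Acquisition and Analysis

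Starting from rest, apply $m$ inputs that lead to a state $\mathbf z_m\in\mathbb B$, and then apply the probe $\omega^j$. The total of this experiment is

$$S_j=\sum_{k<m}H(\mathbf z_k)+V(\mathbf z_m,\omega^j).$$

Let $\alpha$ be admissible and put $\sigma=\sum_j\alpha_j$. Since $\sigma=0$ in case (U), Lemma 1 gives, for both sensors,

$$
\sum_j\alpha_j\big(S_j-V(0,\omega^j)\big)=\sigma\sum_{k<m}p_k+\boldsymbol\Gamma(\alpha)^T\mathbf z_m+O(|\mathbf z_m|^2).\tag{4}
$$

If $\boldsymbol\Gamma(\alpha)$ is close to $\mathbf e_1$, the middle term is close to the single value $p_m$. Totals therefore act as an instantaneous sensor near rest. This sensor can be calibrated from averages.

**Lemma 3.** Let $\theta\in(0,1)$. An experiment of at most $C_\theta K(c_\theta)$ steps, which stays in $\mathbb B$ and uses only sums of $y$ over time windows, returns an admissible $\alpha$ and a model $G\in\mathcal G$ with

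$$|\boldsymbol\Gamma(\alpha)-\mathbf e_1|\le\theta,\qquad|\nabla G(0)-\nabla F(0)|\le\theta .$$

*Proof.* Pad finitely many small words to a common length $\Pi$, each ending in at least $\ell$ zeros. Wait $\ell$ steps and then apply each word $K$ times in succession. Every repetition starts within $C\rho^\ell$ of rest.

The sum of $y$ over the $K$ repetitions of $\omega$, divided by $K$, therefore equals $\Pi h(\mathbf x^*)+V(0,\omega)$ up to an error $C\rho^\ell+\Pi\bar v_K$. Differences of totals can thus be measured to any accuracy $\tau^2$ in $C_\tau K(c_\tau)$ steps.

For small $\tau$, do this for each probe alone, and for each probe preceded by the length-$m$ prefix $(\tau,0,\dots,0)$, where $m=1,\dots,2n$. Let $\iota_k$ be the impulse response of the linearization and $\boldsymbol\iota_m=(\iota_m,\dots,\iota_{m+n-1})$. Thus

$$
\iota_0=\dots=\iota_{n-1}=0,\qquad \iota_n=1,\qquad\iota_{m+n}=\nabla F(0)^T\boldsymbol\iota_m\quad(m\ge1).\tag{5}
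$$

Dividing the measured left side of (4) by $\tau$ gives

$$Y_m(\alpha)=\sigma\sum_{k<m}\iota_k+\boldsymbol\Gamma(\alpha)^T\boldsymbol\iota_m+O(\tau),$$

uniformly over admissible $\alpha$.

For $m\le n$, the first sum vanishes and $\iota_m$ is known. Choose an admissible $\alpha$ minimizing $\max_{m\le n}|Y_m(\alpha)-\iota_m|$. By Assumption 4 the minimum is $O(\tau)$. The vectors $\boldsymbol\iota_n,\dots,\boldsymbol\iota_1$ form a unit triangular matrix with bounded entries, so $\boldsymbol\Gamma(\alpha)=\mathbf e_1+O(\tau)$.

The values $Y_{n+1},\dots,Y_{2n}$ now give $\iota_{n+1},\dots,\iota_{2n}$ successively, each with error $O(\tau)$. The triangular system (5), for $m=1,\dots,n$, gives $\nabla F(0)$ with error $O(\tau)$. Choose any $G\in\mathcal G$ whose gradient at $0$ matches this estimate within its error bound, and take $\tau=c\theta$. ∎

To evaluate $F$ far from rest, we use the current model to steer the plant out and back. We then read the small error in the return.

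Fix a small $\varepsilon_0$, calibrate with $\theta=\varepsilon_0$, and choose $\ell$ with $\rho^\ell\le\varepsilon_0$. The calibrated model has error at most $C(\varepsilon_0r+r^2)$ on $Q_r$. This is at most $\varepsilon_0$ for $r=c_1\sqrt{\varepsilon_0}$, where $c_1$ does not depend on $\varepsilon_0$.

Call $(G,r,\varepsilon)$ *valid* if $G\in\mathcal G$, $|F-G|\le\varepsilon$ on $Q_r$, and either

- $c_1\sqrt{\varepsilon_0}\le r<R$ and $\varepsilon=\varepsilon_0$, or
- $r=R$ and $\varepsilon\le\varepsilon_0$.

For a valid triple and $\boldsymbol\xi\in Q_r$, we construct the following experiment.

*Pumps.* For $i=0,\dots,n$, let $(t_k)_{k\ge0}$ consist of $n$ zeros, then $\xi_1,\dots,\xi_i$, and then zeros. Put $\mathbf t_k=(t_k,\dots,t_{k+n-1})$. The pump $P_i$ is the input

$$w_k=t_{k+n}-G(\mathbf t_k),\qquad0\le k<n+i .$$

It makes the model follow $t$ and return to rest.

*Probes.* Let $\bar\omega^j$ be $\omega^j$ followed by $\ell$ zeros. If $r=R$, append the $n$ inputs that return the model $G$, simulated from rest under this word, exactly to rest.

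*Measurement.* Pad the words $(P_i,\bar\omega^j)$ to a common length $\Pi$, using at least $\ell$ further zeros. Apply each of them $K=K(\sqrt{\varepsilon_0}\,\varepsilon/\Pi)$ times in succession. Let $\hat S_{ij}$ be the sum of $y$ over these repetitions, divided by $K$.

*Estimate.* Starting from $\hat\delta_0=0$, compute for $i=1,\dots,n$

$$
\hat\pi_i=\xi_i+\hat\delta_{i-1},\qquad
\hat\delta_i=\sum_j\alpha_j(\hat S_{ij}-\hat S_{0j})-\sigma(\hat\pi_1+\dots+\hat\pi_i),\tag{6}
$$

and return

$$\hat F(\boldsymbol\xi)=2G(\boldsymbol\xi)-G(\hat{\boldsymbol\pi})+\hat\delta_n.\tag{7}$$

**Lemma 4.** There is a constant $C_0$ such that the following holds for all sufficiently small $\varepsilon_0$. Let $(G,r,\varepsilon)$ be valid, and let the experiment start with $|\mathbf z|\le\sqrt{\varepsilon_0}\,\varepsilon$. Then it keeps $|p_k|\le R+C_0\varepsilon_0$, ends with $|\mathbf z|\le\frac12\sqrt{\varepsilon_0}\,\varepsilon$, and gives

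$$|\hat F(\boldsymbol\xi)-F(\boldsymbol\xi)|\le C_0\sqrt{\varepsilon_0}\,\varepsilon .$$

*Proof.* No constant in this proof depends on $\varepsilon_0$.

*Step 1: the probes.* We claim that $\bar\omega^j$ is small, differs from $\omega^j$ by $O(\varepsilon_0)$, and takes the plant from rest to within $O(\varepsilon)$ of rest. For $r<R$, this follows from $\rho^\ell\le\varepsilon_0=\varepsilon$.

For $r=R$, we have $|F-G|\le\varepsilon$ on $\mathbb B$. Under small inputs the plant stays in $\frac12\mathbb B$. By induction, the simulated state stays within $\varepsilon|\mathbf b|_*/(1-\rho)\le r_0/2$ of it. After the $\ell$ zeros, both states are $O(\varepsilon_0)$. The appended inputs are then $O(\varepsilon_0)$, hence small, and the induction continues until the model is at rest. This proves the claim.

By Lemma 1, identity (4) holds for the probes $\bar\omega^j$ with $\boldsymbol\Gamma(\alpha)=\mathbf e_1+O(\varepsilon_0)$.

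*Step 2: one repetition.* Consider first an ideal repetition, started exactly at rest, and denote its total by $S_{ij}$. During the pump, $\mathbf t_k\in Q_r$ and

$$|p_{k+n}-t_{k+n}|=|F(\mathbf z_k)-G(\mathbf t_k)|\le\varepsilon+C|\mathbf z_k-\mathbf t_k| .$$

There are at most $2n$ such steps, so $|\mathbf z_k-\mathbf t_k|\le C\varepsilon$. In particular, $|\mathbf z_{n+i}|\le C\varepsilon$. From then on the state stays in $\mathbb B$. By contraction and Step 1, it is $O(\varepsilon)$ after the probe and $O(\varepsilon_0\varepsilon)$ at the end of the repetition.

Now let a repetition start with $|\mathbf z|\le\sqrt{\varepsilon_0}\,\varepsilon$. Its distance from the ideal repetition is $O(\sqrt{\varepsilon_0}\,\varepsilon)$ during the pump and then decays at rate $\rho$. It therefore ends with

$$|\mathbf z|\le C\varepsilon_0\varepsilon\le\tfrac12\sqrt{\varepsilon_0}\,\varepsilon .$$

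The same estimates thus apply to every repetition, which proves the first two assertions. The noise contributes at most $\Pi\bar v_{K\Pi}\le\sqrt{\varepsilon_0}\,\varepsilon$ to $\hat S_{ij}$. Hence

$$\hat S_{ij}=\Pi h(\mathbf x^*)+S_{ij}+O(\sqrt{\varepsilon_0}\,\varepsilon).\tag{8}$$

*Step 3: reconstruction.* Let $\boldsymbol\pi$ be the state $\mathbf z_n$ in the ideal run of $P_n$. Let $\delta_i$ be the value $p_{n+i}$ in the ideal run of $P_i$.

The pumps $P_i$ and $P_n$ share their first $i$ inputs. The outputs before time $n+i$ in the run of $P_i$ are therefore $0,\dots,0,\pi_1,\dots,\pi_i$. For $i<n$, the next inputs of the two pumps differ by exactly $\xi_{i+1}$. Consequently

$$
\delta_0=0,\qquad\pi_{i+1}=\xi_{i+1}+\delta_i,\qquad\delta_n=F(\boldsymbol\pi)-G(\boldsymbol\xi).\tag{9}
$$

Since $S_{0j}=V(0,\bar\omega^j)$, identity (4) with $m=n+i$ gives

$$\sum_j\alpha_j(S_{ij}-S_{0j})=\sigma(\pi_1+\dots+\pi_i)+\delta_i+O(\varepsilon_0\varepsilon).$$

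Compare this with (6), using (8) and (9). By induction on $i$, both $\hat\pi_i-\pi_i$ and $\hat\delta_i-\delta_i$ are $O(\sqrt{\varepsilon_0}\,\varepsilon)$. Thus (7) becomes

$$\hat F(\boldsymbol\xi)=G(\boldsymbol\xi)+(F-G)(\boldsymbol\pi)+O(\sqrt{\varepsilon_0}\,\varepsilon).$$

Finally, take one-sided differences of step $c_1\sqrt{\varepsilon_0}$ inside $Q_r$. With the bound on second derivatives, they give $|\nabla(F-G)(\boldsymbol\xi)|\le C\sqrt{\varepsilon_0}$. Since $|\boldsymbol\pi-\boldsymbol\xi|\le C\varepsilon$, replacing $\boldsymbol\pi$ by $\boldsymbol\xi$ costs $O(\sqrt{\varepsilon_0}\,\varepsilon)$. ∎

The new samples are more accurate than the model used to obtain them, so the procedure can be iterated. Fix $\varepsilon_0$ small enough for Lemmas 2 and 4, and such that $4\Lambda C_0\sqrt{\varepsilon_0}\le1$ and $C_0\varepsilon_0\le R_s-R$. Let $L_0$ be a Lipschitz constant for all differences of members of $\mathcal G$.

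> **Algorithm 1: Data acquisition and learning with target accuracy $\varepsilon_*$**
>
> 1. Calibrate by Lemma 3, and wait until $|\mathbf z|\le\varepsilon_0^{3/2}$ is guaranteed. Set $r=c_1\sqrt{\varepsilon_0}$ and $\varepsilon=\varepsilon_0$.
> 2. Set $\eta=\varepsilon/(2\Lambda)$. Obtain $\hat F(\boldsymbol\xi)$ from (7) for every $\boldsymbol\xi\in X(r,\eta)$.
> 3. Replace $G$ by the solution of (3).
> 4. If $r<R$, replace $r$ by $\min\{R,\,r+\varepsilon_0/(2L_0)\}$. Otherwise halve $\varepsilon$.
> 5. Repeat Steps 2 to 4 until $\varepsilon\le\varepsilon_*$.

**Theorem 1.** Let Assumptions 1–4 hold, with either sensor. There are constants $c$ and $C$ such that, for every $\varepsilon_*<\varepsilon_0$ with $K(c\varepsilon_*)<\infty$, Algorithm 1 keeps $|p_k|\le R_s$ and returns a model with

$$\sup_{Q_R}|G-F|\le\varepsilon_*$$

after

$$
N\le C\,M(\varepsilon_*)\sum_{0\le i\le\log_2(1/\varepsilon_*)}K(c2^i\varepsilon_*)\tag{10}
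$$

steps. It needs no resets and uses only sums of $y$ over time windows. In case (P), $K(\varepsilon_*)$ further steps give a function $\mu$ with $\sup_{\mathbb X}|\mu-f|\le C\varepsilon_*$.

*Proof.* The first triple is valid. Given a valid triple, Lemma 4 makes every sample accurate to $\eta/2$. By (3) and Lemma 2, the new model has error at most $\varepsilon/2$ on $Q_r$. If $r<R$, its error on the enlarged cube is at most $\varepsilon_0$.

In both cases the next triple is valid, and the final state in Lemma 4 is small enough for the next round. Lemmas 3 and 4 give the output constraint throughout.

Calibration and the boundedly many rounds with $r<R$ take at most $CK(c)$ steps. A round with $r=R$ takes at most $CM(\varepsilon)K(c\varepsilon)$ steps. Summing over the dyadic values $\varepsilon>\varepsilon_*$ gives (10).

In case (P), hold $u=u^*$ and average $y$ over $K(\varepsilon_*)$ steps. The state is already $O(\varepsilon_*)$, so this gives an estimate $\hat{\mathbf x}^*$ of $\mathbf x^*$ with error $O(\varepsilon_*)$. Define

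$$\mu(\hat{\mathbf x}^*+\mathbf D\mathbf z)=\hat x_n^*-u^*+T^{1-n}\big(G(\mathbf z)-L(\mathbf z)\big).$$

The last assertion follows from (2), the identity $f(\mathbf x^*)=x_n^*-u^*$, and the Lipschitz bound on $G$. ∎

The error therefore tends to zero whenever $\bar v_K\to0$. If $\bar v_K=\bar vK^{-\gamma}$ with fixed $\bar v>0$ and $0<\gamma\le1$, then (10) is $O(M(\varepsilon_*)\varepsilon_*^{-1/\gamma})$. The error after $N$ steps is then at most of order

$$
N^{-\gamma\nu/(\nu+\gamma n)}\ \ \text{(Matérn)},\qquad
N^{-\gamma}\Big(\frac{\log N}{\log\log N}\Big)^{\gamma n}\ \ \text{(squared exponential)}.\tag{11}
$$

**Remark 1.** For the squared exponential kernel, the returned model has error $\varepsilon_*^{1-o(1)}$ on every fixed cube, however small $R$ is. Indeed, with $\eta=\varepsilon_*$, the Taylor polynomial of $G-F$ in Lemma 2 is bounded by $2\varepsilon_*$ on $Q_R$. Chebyshev's growth inequality [16] bounds it by $C^m\varepsilon_*$ on the larger cube, and $m=o(\log(1/\varepsilon_*))$.

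When the force does not depend on position, the first integrator performs the averaging itself.

**Corollary 1.** Consider case (P) with $n\ge2$, $f=f(x_2,\dots,x_n)$, and arbitrary noise with $|v(k)|\le\bar v$. Suppose that the reduced chain $(x_2,\dots,x_n)$ with output $x_2$ satisfies Assumptions 1, 3 and 4. Then, for any known $\bar v$, the function $f$ is learned at the rates (11) with $\gamma=1$ and with $n-1$ in place of $n$. The output constraint applies to $x_2$, while $x_1$ is unconstrained.

*Proof.* The signal $(y(k+1)-y(k))/T$ equals $x_2(k)$ plus an error whose window sums telescope. This error satisfies Assumption 2 with $\bar v_K=2\bar v/(TK)$. Apply Theorem 1. ∎

### 3.2 Optimality of the Learning Rate

Algorithm 1 discards everything except window sums. For contractive plants and power-law $\bar v_K$, the next theorem shows that this costs only a constant factor.

**Theorem 2.** Consider case (P). Let $f$ satisfy Assumption 1, let $\|\Phi'\|_*\le\rho<1$ on $Q_{R'}$ for some $R'>R_s$, and let $\beta>0$. Consider a deterministic algorithm that starts at rest, knows $\mathbf x^*$, sees every $y(k)$, and runs for $N$ steps.

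Suppose that it keeps $\mathbf z_k\in Q_{R_s}$ and returns an $\varepsilon$-accurate model on $Q_R$, for every noise satisfying Assumption 2 and every $\tilde f$ with

$$\|\tilde f-f\|_\kappa\le\beta,\qquad\tilde f(\mathbf x^*)=f(\mathbf x^*).$$

Then, for small $\varepsilon$,

$$N\ge c\,M(\varepsilon)\big(K(C\varepsilon)-1\big),$$

where $c$ and $C$ may also depend on $\beta$ and $R'$.

*Proof.* Decrease $\beta$ so that all these plants contract on $Q_{R'}$ at rate $\tilde\rho=(1+\rho)/2$. We construct $I\ge cM(\varepsilon)$ permitted perturbations $g_1,\dots,g_I$ of $F$ with

$$
g_i(0)=0,\qquad\sup_{Q_R}|g_i|\ge3\varepsilon,\qquad\sum_i|g_i|\le C\varepsilon\ \text{ on }Q_{R_s}.\tag{12}
$$

For the Matérn kernel, take smooth bumps of height $3\varepsilon$ and width $\delta$, with disjoint supports in $Q_R\setminus\{0\}$. Their RKHS norms are $O(\varepsilon\delta^{-\nu})$, so $\delta=C\varepsilon^{1/\nu}$ suffices.

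For the squared exponential kernel, let $\varphi_1,\dots,\varphi_m$ be the Hermite–Fejér polynomials for the Chebyshev nodes of $[-R_s,R_s]$. They have degree below $2m$, are nonnegative on the interval, sum to one, and equal one at their own nodes [16]. Use the functions

$$C\varepsilon\,z_1\,e^{-\|\mathbf D\mathbf z\|^2/(2l^2)}\prod_{j=1}^n\varphi_{i_j}(z_j)$$

whose nodes all lie in $[R/2,R]$. There are at least $cm^n$ of them, and they satisfy (12).

In the variable $\mathbf x=\mathbf D\mathbf z$, the polynomial factor has degree at most $2nm$ and is $O(\varepsilon)$ on a fixed cube. The absolute values of its coefficients therefore sum to at most $\varepsilon C^m$. For a multi-index $a$, the function $\mathbf x^ae^{-\|\mathbf x\|^2/(2l^2)}$ has RKHS norm $l^{|a|}\sqrt{a!}$ [17]. Each perturbation thus has norm at most $\varepsilon C^mm^{nm}$. For $m=\lfloor M(\varepsilon)^{1/n}/(2n)\rfloor$, this is at most $\varepsilon^{1/2-o(1)}\le\beta$.

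Run the algorithm on $F$ without noise. By (12), some index $i$ satisfies

$$\sum_{k<N}|g_i(\mathbf z_k)|\le C\varepsilon N/I .$$

Apply the same inputs to $F+g_i$. Its states obey

$$|\tilde{\mathbf z}_{k+1}-\mathbf z_{k+1}|_*\le\tilde\rho\,|\tilde{\mathbf z}_k-\mathbf z_k|_*+C|g_i(\mathbf z_k)| .$$

By induction they stay within $C\varepsilon$ of $\mathbf z_k$, and hence in $Q_{R'}$. These distances sum to at most $C\varepsilon N/I$.

Put $K_0=\lceil N/I\rceil$. Define $v(k)=p_k-\tilde p_k$ for $k\le N$, and $v(k)=0$ afterwards. On a window of length $K$, its sum is at most $C\varepsilon\min\{K,K_0\}$ in absolute value.

If $\bar v_{K_0}\ge C\varepsilon$, the two monotonicity conditions show that $v$ satisfies Assumption 2. The algorithm then receives identical data from two plants at distance at least $3\varepsilon$, which is a contradiction. Hence $K_0\ge K(C\varepsilon)$, and the bound follows. ∎

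**Remark 2.** Suppose that such a plant also satisfies condition (a) of Theorem 3 or the test in Lemma 5. Since $\nabla V(0,\omega)$ depends continuously on $f$, for small $\beta$ all plants in Theorem 2 satisfy Assumptions 1, 3 and 4 with common constants. The rates (11) are then minimax for this class.

The same lower bound, with the same perturbations, holds for an algorithm that may directly query $F(\boldsymbol\xi)+v(k)$ at points $\boldsymbol\xi\in Q_R$. Direct access to the unknown function would therefore not improve the rate.

### 3.3 Identifiability from Averages

We first give a test for Assumption 4 that involves only two derivatives at the operating point. Put

$$
g_0=\nabla H(0)^T(\mathbf I-\mathbf A)^{-1}\mathbf b,\qquad
\boldsymbol\Sigma=\nabla^2H(0)+g_0\nabla^2F(0),\qquad
\mathbf a(\lambda)=(1,\lambda,\dots,\lambda^{n-1})^T .
$$

The form $\boldsymbol\Sigma$ is the second variation familiar from periodic control [8].

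**Lemma 5.** Let $\mathbf A$ be Schur and invertible, and suppose that

$$\mathbf a(1/\lambda)^T\boldsymbol\Sigma\,\mathbf a(\lambda)\ne0\quad\text{for every eigenvalue }\lambda\text{ of }\mathbf A.\tag{13}$$

Then, for all small $\varrho>0$, the zero word and the $n$ impulses of height $\varrho$ at times $0,\dots,n-1$ satisfy Assumption 4 for some $\bar\alpha$.

*Proof.* At rest, the linear response to an initial perturbation $\boldsymbol\zeta$ is $\mathbf A^k\boldsymbol\zeta$. The response to $w_j$ is $\mathbf A^{k-j-1}\mathbf b$ for $k>j$. Their mixed second-order term enters the dynamics through $\mathbf b$, and so contributes to the total with gain $g_0$. Hence

$$
\partial_{w_j}\nabla V(0,0)^T\boldsymbol\zeta=\mathbf o^T\mathbf A^{j+1}\boldsymbol\zeta,\qquad
\mathbf o^T=\sum_{i\ge0}(\mathbf A^i\mathbf b)^T\boldsymbol\Sigma\mathbf A^i .
$$

The eigenvectors of the companion matrix $\mathbf A$ are the vectors $\mathbf a(\lambda)$. Moreover, $(\mathbf I-\lambda\mathbf A)^{-1}\mathbf b$ is a nonzero multiple of $\mathbf a(1/\lambda)$. Thus (13) says that $\mathbf o^T$ annihilates no eigenvector.

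By the Hautus test and the invertibility of $\mathbf A$, the rows $\mathbf o^T\mathbf A^{j+1}$, $0\le j<n$, are independent. For small $\varrho$, the differences $\nabla V(0,\omega)-\nabla V(0,0)$ over the $n$ impulses $\omega$ therefore form a basis. Expanding $\mathbf e_1$ in this basis gives weights with sum zero. ∎

In case (P), $g_0=1/\det(\mathbf I-\mathbf A)\neq0$. Adding $tz_1^2$ to $F$ near $0$ adds $2g_0t$ to each number in (13). Both RKHSs realize all Taylor coefficients up to order two. The test thus holds on an open and dense set of the plants with a given stable operating point. In case (U), the same perturbation of $H$ shows that it holds for generic sensors, even when the plant is linear.

We now determine all plants that averages fail to identify near the operating point. Call two smooth plants $F$ and $G$ of the form (2), both vanishing at $0$ and with Schur linearizations, *average-equivalent* if their outputs from rest satisfy

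$$\sup_N\Big|\sum_{k<N}(p_k-\tilde p_k)\Big|<\infty,$$

uniformly over all inputs of sufficiently small amplitude.

**Definition 1.** The plant has a *conservative output stage of order* $d\le n$ if there are a number $\lambda_0$ and smooth functions $\psi,\phi,F_1$, all vanishing at $0$, with the following property. Write $\mathbf p_k=(p_k,\dots,p_{k+d-1})$ and $q_k=p_{k+d}-\psi(\mathbf p_k)$. Then all trajectories near rest satisfy

$$q_{k+n-d}=F_1(q_k,\dots,q_{k+n-d-1})+w_k,\tag{14}$$

$$\phi(\mathbf p_{k+1})-\phi(\mathbf p_k)=\lambda_0q_k-p_k.\tag{15}$$

For $d=n$, equation (14) reads $q_k=w_k$.

Such a plant is a cascade whose last stage behaves like a reservoir, with content $\phi$, inflow $\lambda_0q$ and outflow $p$.

**Theorem 3.** Consider case (P). Let $F$ be $C^\infty$ near $0$, and let $\mathbf A$ be Schur and invertible. The following are equivalent.

- **(a)** For every $\varrho>0$, the vectors $\nabla V(0,\omega)$, over small words of amplitude at most $\varrho$, span $\mathbb R^n$.
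- **(b)** Every plant average-equivalent to $F$ coincides with $F$ near $0$.
- **(c)** $F$ has no conservative output stage of order $d\ge2$.

In particular, probes as in Assumption 4 exist whenever (b) holds.

*Proof.* **(a) ⇒ (b).** Let $G$ be average-equivalent to $F$. Repeat a sufficiently small word $K$ times, with $\ell$ zeros between repetitions. Letting $K\to\infty$ and then $\ell\to\infty$ shows that the two plants have the same total for this word.

Choose $n$ such words $\omega^j$ with independent gradients. The map $\mathbf z\mapsto(V(\mathbf z,\omega^j))_j$ for the plant $F$ is then injective near $0$.

For $\boldsymbol\xi$ near $0$, apply the pump $P_i$ computed from $G$, followed by $\omega^j$. The plant $G$ follows the intended path exactly. Equality of totals gives, in the notation of (9),

$$\pi_1+\dots+\pi_i+V(\mathbf z_{n+i},\omega^j)=\xi_1+\dots+\xi_i+V(0,\omega^j).$$

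We have $\pi_1=\xi_1$. If $\boldsymbol\pi$ and $\boldsymbol\xi$ agree in their first $i$ entries, injectivity gives $\mathbf z_{n+i}=0$, and hence $\delta_i=0$. By (9) and induction, $\boldsymbol\pi=\boldsymbol\xi$ and $F(\boldsymbol\xi)=G(\boldsymbol\xi)$.

**(b) ⇒ (c).** Suppose that there is a stage with $d\ge2$. Keep (14), and replace $\psi(\mathbf p_k)$ by $\psi(\mathbf p_k)-t(p_{k+1}-p_k)$. Since $d\ge2$, this is again a function of $\mathbf p_k$, so the new cascade has the form (2).

Its characteristic polynomial is the product of those of its two stages, and the factor of the output stage changes by $t(\lambda-1)$. For small $t\ne0$, the new plant is therefore stable and differs from $F$ in every neighborhood of $0$.

From rest, both plants produce the same signal $q$. Equation (15) is an identity in the free variables $p_k,\dots,p_{k+d}$. Applying it to both outputs and summing gives

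$$\sum_{k<N}(p_k-\tilde p_k)=\phi(\tilde{\mathbf p}_N)-\phi(\mathbf p_N)+\lambda_0t\,\tilde p_N.\tag{16}$$

The right side is uniformly bounded, so (b) fails.

**(c) ⇒ (a).** Suppose that (a) fails for some $\varrho$. Shrink $\mathbb B$ and $\varrho$ so that $F$ is smooth and $\Phi'$ is invertible on $\mathbb B$, and all words of amplitude at most $\varrho$ are small. Only these words are used below.

*Step 1: invisible directions.* Let $E(\mathbf z)$ be the space of vectors $\boldsymbol\zeta$ for which $\nabla V(\mathbf z,\omega)^T\boldsymbol\zeta$ does not depend on $\omega$. Denote this common value by $\chi_{\mathbf z}(\boldsymbol\zeta)$.

For $\mathbf z^+=\Phi(\mathbf z)+\mathbf bw$ with $|w|\le\varrho$, differentiate the identity $V(\mathbf z,(w,\omega))=z_1+V(\mathbf z^+,\omega)$. This gives

$$
\Phi'(\mathbf z)E(\mathbf z)\subset E(\mathbf z^+),\qquad
\chi_{\mathbf z}(\boldsymbol\zeta)=\mathbf e_1^T\boldsymbol\zeta+\chi_{\mathbf z^+}(\Phi'(\mathbf z)\boldsymbol\zeta).\tag{17}
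$$

Let $d=\dim E(0)$ and $m=n-d$. Every point near $0$ is reached from rest in $n$ steps with inputs bounded by $\varrho$. By (17), $\dim E\ge d$ near $0$.

On the other hand, $E(0)$ is the common kernel of $m$ independent differentials of functions $V(\cdot,\omega)-V(\cdot,0)$. These differentials remain independent nearby. Hence, near $0$, the space $E$ has dimension $d$ and is the tangent space to the joint level sets of these $m$ functions. The inclusion in (17) is then an equality.

The space $E(0)$ is invariant under $\mathbf A$. By the Cayley–Hamilton theorem, the output sequences it generates satisfy a linear recursion of order $d$. Its first $d$ coordinates therefore determine a vector in $E(0)$. By continuity, the same holds for $E(\mathbf z)$ near $0$.

The failure of (a) provides a nonzero $\boldsymbol\zeta\in E(0)$ with $\chi_0(\boldsymbol\zeta)=0$. If $d=1$, then $\chi_0$ vanishes on $E(0)$, and (17) gives $\mathbf e_1^T\boldsymbol\zeta=0$. This contradicts the preceding paragraph. Thus $d\ge2$.

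*Step 2: dependence on few variables.* Take any finite scalar sequence $p_{-n},\dots,p_{2n}$ close to zero. It is a trajectory for suitable small inputs. Let $\mathcal E$ be the space of solutions $(\zeta_k)$ of the homogeneous linearized equation whose windows $\boldsymbol\zeta_k=(\zeta_k,\dots,\zeta_{k+n-1})$ lie in $E(\mathbf z_k)$.

This space has dimension $d$, with coordinates $\zeta_0,\dots,\zeta_{d-1}$. On it,

$$
\zeta_d=\sum_{i<d}\psi_i(\mathbf z_0)\zeta_i,\qquad
\chi_{\mathbf z_0}(\boldsymbol\zeta_0)=\sum_{i<d}\phi_i(\mathbf z_0)\zeta_i,\tag{18}
$$

with smooth coefficients $\psi_i$ and $\phi_i$.

The state $\mathbf z_{-m}=(p_{-m},\dots,p_{d-1})$ determines the restriction of $\mathcal E$ to the indices $-m,\dots,d$. It therefore determines the $\psi_i$. These are also functions of $\mathbf z_0$, so they depend only on $p_0,\dots,p_{d-1}$.

Likewise, $\mathbf z_{-m-1}$ determines the restriction of $\mathcal E$ to the indices $-m-1,\dots,d-1$. By (17), it also determines the functional

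$$\chi_{\mathbf z_0}(\boldsymbol\zeta_0)=\chi_{\mathbf z_{-m-1}}(\boldsymbol\zeta_{-m-1})-\sum_{k=-m-1}^{-1}\zeta_k .$$

Hence the $\phi_i$ depend only on $p_0,\dots,p_{d-2}$.

*Step 3: the cascade.* The level set through $0$ is a graph over $\mathbf p_0=(p_0,\dots,p_{d-1})$. On this graph, let $\psi(\mathbf p_0)$ be the coordinate $p_d$, and let $\phi(\mathbf p_0)$ be $V(\cdot,0)$. If $d=n$, take $\psi=F$.

By (18) and Step 2, $\partial\psi/\partial p_i=\psi_i$ and $\partial\phi/\partial p_i=\phi_i$ everywhere near $0$. Moreover,

$$\partial\phi_{d-1}/\partial p_i=\partial\phi_i/\partial p_{d-1}=0\qquad\text{for all }i<d,$$

so $\phi_{d-1}$ is a constant $\lambda_0$.

Put $q_k=p_{k+d}-\psi(\mathbf p_k)$. By (18) and its shifts, $dq_0,\dots,dq_m$ vanish on $\mathcal E$. So does $dw_0$, where $w_0=p_n-F(\mathbf z_0)$.

The variables $(\mathbf p_0,q_0,\dots,q_{m-1},w_0)$ are triangular coordinates for $(p_0,\dots,p_n)$. In these coordinates, $\mathcal E$ is spanned by the first $d$ coordinate directions. Thus $q_m$ does not depend on $\mathbf p_0$. Since $q_m-w_0$ is a function of $\mathbf z_0$, equation (14) follows.

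Finally, let $U=\phi(\mathbf p_1)-\phi(\mathbf p_0)+p_0$, regarded as a function of $(\mathbf p_0,q_0)$. By (17) and (18), $dU$ vanishes on $\mathcal E$, so $U$ depends on $q_0$ alone. Its derivative with respect to $p_d$ is $\lambda_0$. Hence $U=\lambda_0q_0$, which is (15), and (c) fails. ∎

**Remark 3.** By contraction, the right side of (16) is $O(t)$ uniformly in $N$. A plant that violates (c) therefore has a positive error floor under $\bar v_K=\bar v/K$ for every $\bar v>0$, among smooth models and for experiments near the operating point. Every linear plant of order at least two violates (a), since its gradient $\nabla V(0,\omega)$ does not depend on $\omega$.

### 3.4 Tracking Control with Performance Guarantee

Let the reference satisfy $s_i(k+1)=s_i(k)+Ts_{i+1}(k)$ for $i<n$. We use the learned feedforward law

$$u(k)=s_n(k+1)-\mu(\mathbf s(k)).\tag{19}$$

In the setting of Corollary 1, position also needs feedback. There we apply (19) to the reduced chain, with the reference generated by the shifted velocity $s_2(k)-\vartheta_k$, where

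$$\vartheta_{k+n-1}=C_2\,\varepsilon\,\operatorname{sgn}\big(y(k)-s_1(k)\big)\tag{20}$$

and $\vartheta_k=0$ for $k<n-1$. This law is causal.

**Theorem 4.** Let $\varepsilon>0$, let $|\mu-f|\le\varepsilon$ on $\mathbb X$, and let $\|\Phi'\|_*\le\rho$ on all of $Q_R$. Suppose that the reference stays in a compact subset of the interior of $\mathbb X$, and that $\varepsilon$ and the initial tracking error are sufficiently small.

1. Under (19), $\ \|\mathbf x(k)-\mathbf s(k)\|\le C\rho^k\|\mathbf x(0)-\mathbf s(0)\|+C\varepsilon$.
2. In the setting of Corollary 1, let these hypotheses hold for the reduced chain. For a suitable $C_2$, any initial position and any noise with $|v|\le\bar v$, the law (19), (20) gives

$$
\limsup_{k\to\infty}|x_1-s_1|\le\bar v+C\varepsilon,\qquad
\limsup_{k\to\infty}|x_i-s_i|\le C\varepsilon\quad(i\ge2).
$$

*Proof.* The reference is a trajectory of (1) for an input that differs from (19) by at most $\varepsilon$. While the state is in $\mathbb X$, the error $e_k$, measured by $|\cdot|_*$ in the coordinates (2), obeys $e_{k+1}\le\rho e_k+C\varepsilon$. The smallness assumptions keep the state in $\mathbb X$. This proves the first claim, also for references generated online.

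For the second claim, it follows that eventually

$$|x_2(k)-s_2(k)+\vartheta_k|\le C_1\varepsilon,$$

with $C_1$ independent of $C_2$. Take $C_2=2C_1$. The shifted reference is within $C\varepsilon$ of the original one, which gives the bound for $i\ge2$.

The position error eventually changes by at most $3TC_1\varepsilon$ per step. If its magnitude exceeds $\bar v+3nTC_1\varepsilon$, then the sign measured $n-1$ steps earlier is its present sign. Its magnitude then decreases by at least $TC_1\varepsilon$. It is therefore ultimately at most $\bar v+3(n+1)TC_1\varepsilon$. ∎

The term $\bar v$ cannot be reduced. Shifting the position by $\pm\bar v$ and adding the constant noise $\mp\bar v$ leaves all data unchanged.

Unlike the tracking theorem of [4], Theorem 4 assumes contraction. In return, the remaining errors are controlled by $\varepsilon$ alone, and $\varepsilon$ tends to zero with the length of the experiment whenever Theorem 1 with $\bar v_K\to0$, or Corollary 1, applies.

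## 4 Examples

We check the hypotheses by direct calculation on two plants.

The first is the benchmark of [4], with $n=2$, $T=0.2$ and

$$f(\mathbf x)=0.5\big(\sin(0.2x_1)-1\big)+\frac1{1+e^{x_2}} .$$

After a smooth cutoff outside the safe region, $f$ belongs to every Matérn space. At $\mathbf x^*=(10,0)$, the Jacobian

$$\begin{bmatrix}1&0.2\\0.1\cos2&-0.25\end{bmatrix}$$

has eigenvalues of approximately $0.993$ and $-0.243$, so it is Schur and invertible. Moreover, $\nabla^2F(0)=-0.004\sin(2)\,\mathbf e_1\mathbf e_1^T$, so (13) holds. Started near this operating point, the benchmark can therefore be learned to any accuracy from averages of its position. The slow eigenvalue makes the constants large.

The second plant is

$$p_{k+2}=\tfrac12p_{k+1}+\varphi(p_{k+1})-\varphi(p_k)+t\,p_k^2+w_k,$$

where $\varphi$ is smooth, $\varphi(0)=0$ and $0<|\varphi'|<1/4$.

For $t=0$, it is a conservative stage of order two, with $\phi(a,b)=a+2b-2\varphi(a)$ and $\lambda_0=2$. Its mean output is twice its mean input, whatever $\varphi$ is. For every $t\ne0$, each number in (13) equals $2g_0t$. An arbitrarily weak quadratic term therefore makes the whole function $\varphi$ identifiable from averages.

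## 5 Conclusion

A generic nonlinear integrator chain with a stable operating point can be learned from the time averages of one sensor, with a deterministic guarantee and under an output constraint. For contractive plants with a position sensor, the running mean of the noise determines the attainable accuracy, and for power-law running means the resulting rates are optimal. Near a stable operating point with invertible linearization, a conservative output stage of order at least two is the only obstruction for smooth plants.

The analysis excludes process noise and input constraints. Its constants depend on $T$, on $n$, and on the stability and probe margins, and they have not been optimized.
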